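\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{definition}{\textsc{Definition}}
\theoremstyle{remark}
\newtheorem{remark}{{\upshape\textsc{Remark}}}
\newtheorem{assumption}{{\upshape\textsc{Assumption}}}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}

\title{\bf An Elementary Proof of Posterior Consistency for the
Bayesian Soft-Tree Poisson Process Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hellinger consistency for a tree-based prior is usually proved with
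sieves, entropy bounds and tests. \citet{Ma2026} took this route for
the Bayesian soft-tree Poisson process model. This paper gives a short,
self-contained proof of the same theorem under the same assumptions.
The proof rests on one observation: raising an intensity pointwise
lowers the Poisson log-likelihood by at most the added mass. Applied to
the true intensity, this bounds the denominator of the posterior for
every data set. Applied to a soft tree whose gates and leaf values are
rounded upward, it bounds the numerator. No sieves, tests,
Kullback--Leibler divergences or empirical process theorems are used.
The argument also shows that the expected posterior mass outside any
Hellinger ball around the truth decays exponentially.
\end{abstract}

\section{Introduction}

A spatial point pattern is commonly described by a Poisson process, and
the statistical task is then to estimate its intensity function
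$\lambda$. If $\mu$ is the reference measure on the domain $D$, a
pattern $X$ has likelihood proportional to
$\exp(-\int_D\lambda\,\dd\mu)\prod_{\bfx\in X}\lambda(\bfx)$. The soft
Poisson process tree (S-PPT) model of \citet{Ma2026} builds $\lambda$
from a Bayesian CART partition \citep{Chipman1998} whose splits are
smoothed by logistic gates, as in \citet{Linero2018}. Theorem~1 of
\citet{Ma2026} states that the posterior is strongly consistent in
Hellinger distance at every positive continuous intensity.

Most posterior theory for Bayesian trees uses sieves and tests; see
\citet{Rockova2019} and, for count responses, \citet{Ji2026}. So does
the proof in \citet{Ma2026}, which is the only proof of this theorem
known to us. It verifies Kullback--Leibler support and constructs a
sieve. The prior mass outside the sieve is bounded by a branching
process estimate of \citet{Rockova2019}, and the entropy of the sieve
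by the covering theorem for VC-subgraph classes \citep{Vaart1996}. The
entropy bound yields tests, and the extended Schwartz theorem
\citep[Theorem~6.17]{Ghosal2017} is applied after the problem has been
transferred from intensities to densities.

Another line of work estimates likelihood ratios directly, and this
paper borrows from it. \citet{Barron1999} bound likelihoods by upper
brackets. \citet{WalkerHjort2001} split a likelihood ratio into two
fractional powers, bounding one uniformly and the other in expectation;
see \citet{Bariletto2026} for a recent related approach.
\citet{Walker2004}, \citet{Zhang2006} and \citet{Xing2009} work with
summable powers of prior masses in place of covering numbers.
Condition C2 below is a variant of their conditions, closest to that of
\citet{Zhang2006}, written with weights on a countable list as in
\citet{Barron1991}. For Poisson support boundary recovery,
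\citet{Reiss2020} use a one-sided prior mass condition to bound the
denominator of the posterior deterministically. Condition C1 is the
same device for intensities.

\textbf{Contributions:} This paper shows that these ideas reduce
consistency of the S-PPT model to a few elementary estimates. The main
construction is an explicit upward rounding of a soft tree, whose cost
is controlled by a single moment of the prior. Nothing in this
construction depends on the sample size. None of the results cited
above is invoked in the proof.

\section{Statistical Method}\label{sec: model}

We recall the S-PPT model on $D=[0,1]^d$. Given a tree $T$ with leaf
set $\calL$ and a slope vector $\gamma\in(0,\infty)^d$, the intensity
is
\[
 \lambda(\bfx)=\sum_{v\in\calL}\lambda_v\phi_v(\bfx),\qquad
 \lambda_v\mid T\overset{iid}{\sim}\mathrm{Ga}(\kappa,\kappa/\xi),
\]
where the Gamma law has shape $\kappa$ and rate $\kappa/\xi$. The
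vector $\gamma$ is independent of the tree and the leaf values. The
joint prior of all these parameters is denoted by $\pi$, and
$L=|\calL|$.

\paragraph{Bayesian CART prior}
The root has depth $0$ and carries the box $D$. A node $u$ with box
$\prod_j[a_j,b_j]$ is split with probability $\rho(u)$ and is otherwise
a leaf. A split selects the axis $j_u=j$ with probability $\zeta_j>0$,
draws a fraction $U_u\sim F_U$, and cuts the box at
$c_u=a_j+U_u(b_j-a_j)$. The left child $u_{\mathrm l}$ receives the
part where $x_j\le c_u$, and the right child $u_{\mathrm r}$ the part
where $x_j\ge c_u$. All draws are independent. The \emph{shape} of $T$
is the underlying ordered binary tree, without axes and cuts.

\paragraph{Soft gating}
Let $\sigma(y)=1/(1+e^{-y})$. The children of $u$ carry the gates
\[
 g_{u_{\mathrm r}}(\bfx)=\sigma\{\gamma_{j_u}(x_{j_u}-c_u)\},\qquad
 g_{u_{\mathrm l}}(\bfx)=\sigma\{-\gamma_{j_u}(x_{j_u}-c_u)\}.
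\]
The weight of a leaf $v$ is $\phi_v=\prod_{w\in P(v)}g_w$, where $P(v)$
consists of the non-root nodes on the path from the root to $v$,
including $v$. Sibling gates add up to one, so
$\sum_{v\in\calL}\phi_v=1$.

\section{Posterior Consistency}

\subsection{Notation and Preliminaries}

Let $\mu$ be a finite Borel measure on $D$ and put $V=\mu(D)$. Let
$\Theta$ be the set of $\mu$-integrable Borel functions
$f:D\to[0,\infty)$, and write
\[
 d_H^2(f,\lambda_0)=\int_D(\sqrt f-\sqrt{\lambda_0})^2\,\dd\mu,\qquad
 A_\epsilon=\{f\in\Theta:d_H(f,\lambda_0)>\epsilon\}.
\]
The observations $X_1,X_2,\ldots$ are independent Poisson processes
with mean measure $\lambda_0\mu$, where $\lambda_0>0$. Their joint law
is $\mathbb P_0^\infty$, with expectation $\E_0$. The likelihood ratio
of $f\in\Theta$ based on $X^{(k)}=(X_1,\ldots,X_k)$ is
\[
 R_k(f)=\exp\Bigl\{-k\int_D(f-\lambda_0)\,\dd\mu\Bigr\}
 \prod_{i=1}^k\prod_{\bfx\in X_i}\frac{f(\bfx)}{\lambda_0(\bfx)},
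\]
and Bayes' formula reads
\begin{equation}\label{eqn: posterior}
 \Pi(B\mid X^{(k)})
 =\frac{\int_{\{\lambda\in B\}}R_k(\lambda)\,\dd\pi}
       {\int R_k(\lambda)\,\dd\pi}.
\end{equation}

\begin{definition}
The posterior is strongly consistent at $\lambda_0$ with respect to
$d_H$ if, with $\mathbb P_0^\infty$-probability one,
$\Pi(A_\epsilon\mid X^{(k)})\to0$ for every $\epsilon>0$.
\end{definition}

\subsection{Sufficient Conditions}

For $f\in\Theta$ and $\eta>0$, define the upper neighborhood
\[
 \calN_\eta(f)=\Bigl\{\bar f\in\Theta:\ \bar f\ge f\text{ on }D,\quad
 \int_D(\bar f-f)\,\dd\mu\le\eta\Bigr\}.
\]
The product in $R_k$ is nondecreasing in $f$. Hence, for every data
set,
\begin{equation}\label{eqn: monotone}
 R_k(\bar f)\ge e^{-k\eta}R_k(f)
 \qquad\text{whenever }\bar f\in\calN_\eta(f).
\end{equation}
We use \eqref{eqn: monotone} twice, once with $f=\lambda_0$ and once
with $f=\lambda$. Each use requires one condition.
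\begin{itemize}
\item[\textbf{C1}.] Upper support condition. For every $\eta>0$,
$\pi\{\lambda\in\calN_\eta(\lambda_0)\}>0$.
\item[\textbf{C2}.] Moment condition. For every $\eta>0$, there are a
measure $\nu$ of total mass at most one on a countable subset of
$\Theta$, a measurable function $W\ge1$ of the model parameters, and a
number $s\in(0,1/2]$ such that
\[
 \nu\{\calN_\eta(\lambda)\}\ge1/W\quad\pi\text{-a.s.},
 \qquad\int W^s\,\dd\pi<\infty.
\]
\end{itemize}

\subsection{Main Theoretical Result}

The assumptions are those of \citet{Ma2026}.

\begin{assumption}\label{ass: truth}
The measure $\mu$ is diffuse with $0<V<\infty$. The function
$\lambda_0$ is continuous on $D$ and lies between two positive
constants.
\end{assumption}

\begin{assumption}\label{ass: tree}
For a fixed $\alpha_0\in(0,1/2)$, every node $u$ of depth $h$ has
$\rho(u)=\alpha_0^{h+1}$. The law $F_U$ is concentrated on $(0,1)$ and
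gives positive mass to every neighborhood of $1/2$.
\end{assumption}

\begin{assumption}\label{ass: hyper}
The constants $\kappa,\xi>0$ are fixed, and the prior of $\gamma$ has a
positive Lebesgue density on $(0,\infty)^d$.
\end{assumption}

\begin{theorem}\label{thm: main}
Under Assumptions~\ref{ass: truth}--\ref{ass: hyper}, the posterior
\eqref{eqn: posterior} is strongly consistent at $\lambda_0$ with
respect to $d_H$. Moreover, for every $\epsilon>0$ there are constants
$C,c>0$ such that
\[
 \E_0\,\Pi(A_\epsilon\mid X^{(k)})\le Ce^{-ck}\qquad(k\ge1).
\]
\end{theorem}

The proof is given in Appendix~\ref{app: proof}.

\begin{remark}
The first assertion is Theorem~1 of \citet{Ma2026} in full. In
particular, $\gamma$ may have arbitrarily heavy tails, and $F_U$ and
the coordinate marginals of $\mu$ may have atoms. The only property of
the slope prior that we use is that $\pi\{\min_j\gamma_j>G\}>0$ for
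every $G$.
\end{remark}

\section{Concluding Remarks}

Consistency of the S-PPT model follows from approximation from above.
Soft trees approximate the truth, and a countable family of step
functions approximates the soft trees.

The restriction $\alpha_0<1/2$ can be removed. For any
$\alpha_0\in(0,1)$ the tree is finite, because the expected number of
nodes at depth $h$ is $2^h\alpha_0^{h(h+1)/2}\to0$. With
$q=\log_2(1/\alpha_0)$, the proof of Lemma~\ref{lem: tree} gives
$\pi\{L=\ell\}\le4^\ell/(\ell!)^q$, and it suffices to require also
$t<q$ in Step~3 of Lemma~\ref{lem: moment}. Splitting probabilities
that decay polynomially in the depth, which \citet{Ma2026} uses in
computation, are covered neither by the original theorem nor by this
argument.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

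\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Proof of Posterior Consistency}\label{app: proof}

Assumptions~\ref{ass: truth}--\ref{ass: hyper} are in force throughout.

\subsection{Verification of Condition C1}

The approximating tree below, and the bound on distant leaves, are
adapted from \citet{Ma2026}. We aim slightly above $\lambda_0$ and
treat a whole event of parameters at once, so no perturbation step is
needed.

\begin{lemma}[Verification of C1]\label{lem: support}
For every $\eta>0$, $\pi\{\lambda\in\calN_\eta(\lambda_0)\}>0$.
\end{lemma}

\begin{proof}
Put $\tau=\eta/(6V)$ and $f=\lambda_0+3\tau$. By uniform continuity,
choose $r\ge1$ such that, with $\delta=(2/3)^r$, we have
$|f(\bfx)-f(\bfy)|\le\tau$ whenever $\|\bfx-\bfy\|_\infty\le2\delta$.
Then choose $G>0$ with $2^{dr}e^{-G\delta}\max f\le\tau$. Let $\bfx_v$
be the center of the box of leaf $v$, and consider the event that
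\begin{enumerate}[label=(\roman*),nosep]
\item $T$ is complete of depth $dr$, its axes cycle through
$1,\ldots,d$ with the depth, and all its cut fractions lie in
$(1/3,2/3)$;
\item $|\lambda_v-f(\bfx_v)|\le\tau$ for every leaf $v$, and
$\min_j\gamma_j>G$.
\end{enumerate}
This event has positive probability, since (i) does and (ii) has
positive conditional probability given any such $T$.

On the event, all leaf boxes have sides at most $\delta$. If
$\bfx\in D$ and $\|\bfx-\bfx_v\|_\infty>2\delta$, then $\bfx$ lies more
than $\delta$ beyond some face of the box of $v$. Since $\bfx\in D$,
that face comes from a cut on the path to $v$, and the corresponding
gate gives $\phi_v(\bfx)\le\sigma(-G\delta)\le e^{-G\delta}$.
Separating these leaves from the others and using $\sum_v\phi_v=1$,
\[
 |\lambda(\bfx)-f(\bfx)|
 \le\tau+\sum_v\phi_v(\bfx)\,|f(\bfx_v)-f(\bfx)|
 \le2\tau+2^{dr}e^{-G\delta}\max f\le3\tau.
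\]
Thus $\lambda_0\le\lambda\le\lambda_0+\eta/V$ on $D$.
\end{proof}

\subsection{Verification of Condition C2}

There are at most $4^\ell$ shapes with $\ell$ leaves, because a shape
is determined by listing its $2\ell-1$ nodes in depth-first order and
marking which are leaves.

\begin{lemma}[Number of leaves]\label{lem: tree}
The tree is finite $\pi$-almost surely, and
$\pi\{L=\ell\}\le4^\ell/\ell!$ for $\ell\ge1$.
\end{lemma}

\begin{proof}
A split occurs at depth $h$ with probability at most
$2^h\alpha_0^{h+1}\to0$, so $T$ is finite. Fix a shape with $\ell$
leaves and order its $\ell-1$ internal nodes by increasing depth. If
the $i$th has depth $h$, then $i\le2^{h+1}-1$, so its splitting
probability is at most $2^{-(h+1)}\le1/(i+1)$. The shape therefore has
probability at most $1/\ell!$.
\end{proof}

\begin{lemma}[Rounding a gate]\label{lem: gate}
Fix an integer $m\ge2$ and an axis $j$. To each function
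$g(\bfx)=\sigma(ax_j+b)$, $(a,b)\in\mathbb R^2$, one can assign a
function $\bar g\in\calN_{2V/m}(g)$ with $\bar g\le1$, in such a way
that at most $m^4$ different functions $\bar g$ occur.
\end{lemma}

\begin{proof}
Regard $g$ as a function of $x_j$. Quantiles of the $j$th marginal of
$\mu$ give points $0=y_0\le\cdots\le y_m=1$ with
$\mu\{y_{i-1}<x_j<y_i\}\le V/m$. Set
$\bar g(y_i)=\lceil mg(y_i)\rceil/m$, and on $(y_{i-1},y_i)$ let
$\bar g$ equal $\max\{\bar g(y_{i-1}),\bar g(y_i)\}$. Since $g$ is
monotone with values in $(0,1)$, we have $g\le\bar g\le1$ and
\[
 \int_D(\bar g-g)\,\dd\mu
 \le\frac Vm+\frac Vm\sum_{i=1}^m|g(y_i)-g(y_{i-1})|\le\frac{2V}m.
\]
The integers $\lceil mg(y_i)\rceil$ determine $\bar g$. They are
constant on each open region cut out of the $(a,b)$-plane by the lines
\[
 ay_i+b=\sigma^{-1}(l/m),\qquad 0\le i\le m,\quad1\le l\le m-1.
\]
A point on these lines can be moved into a region by decreasing $b$
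slightly, which changes none of the integers. There are $N<m^2$ lines,
and they form at most $1+N(N+1)/2\le m^4$ regions, since the $i$th line
adds at most $i$.
\end{proof}

\begin{lemma}[Verification of C2]\label{lem: moment}
Condition C2 holds.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and an integer $n_0\ge\max\{2d,3V/\eta\}$. Define the
following functions of the model parameters:
\[
 n=n_0+\sum_{v\in\calL}\lceil\lambda_v\rceil,\qquad m=n^3,\qquad
 W=n^{32L}.
\]
Note that $L\le n$ and $\sum_v\lambda_v\le n$.

\medskip
\noindent\emph{Step 1. Round upward.}
Round the gates by Lemma~\ref{lem: gate} with this $m$, and put
\[
 \bar\lambda=\sum_{v\in\calL}\frac{\lceil m\lambda_v\rceil}{m}
 \prod_{w\in P(v)}\bar g_w\ \ge\ \lambda.
\]
All gates and rounded gates take values in $[0,1]$, so
$\prod\bar g_w-\prod g_w\le\sum(\bar g_w-g_w)$ along each path. As
$|P(v)|\le L$,
\[
 \int_D(\bar\lambda-\lambda)\,\dd\mu
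 \le\frac{LV}m+\sum_{v\in\calL}\lambda_v\frac{2LV}m
 \le\frac{3V}n\le\eta.
\]
Hence $\bar\lambda\in\calN_\eta(\lambda)$.

\medskip
\noindent\emph{Step 2. Assign weights.}
For given values of $L$ and $n$, the function $\bar\lambda$ is
determined by a shape, $2L-2$ rounded gates with at most $dm^4$ choices
each, and $L$ integers between $1$ and $mn$. The number of
possibilities is at most
\[
 \{4\,(dm^4)^2\,mn\}^L=(4d^2n^{28})^L\le n^{30L}.
\]
Put mass $n^{-32L}$ on each of them, and let $\nu$ be the sum of these
point masses over all values of $L$ and $n$. Its total mass is at most
$\sum_{n\ge2}\sum_{L\ge1}n^{-2L}=3/4$, and
$\nu\{\calN_\eta(\lambda)\}\ge\nu\{\bar\lambda\}\ge1/W$.

\medskip
\noindent\emph{Step 3. Bound the moment.}
Fix $0<t<\min\{1,\kappa/\xi\}$ and let $s=t/32$. The mean $K$ of
$e^{t\lceil\lambda_v\rceil}$ under the Gamma prior is finite. Since
$n^L\le L!\,e^n$, we have $W^s\le(L!)^te^{tn}$. Conditioning on the
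tree and applying Lemma~\ref{lem: tree} gives
\[
 \int W^s\,\dd\pi
 \le e^{tn_0}\sum_{\ell\ge1}\pi\{L=\ell\}\,(\ell!)^tK^\ell
 \le e^{tn_0}\sum_{\ell\ge1}\frac{(4K)^\ell}{(\ell!)^{1-t}}<\infty.
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}}

We first record a standard bound.

\begin{lemma}[Powers of the likelihood ratio]\label{lem: power}
For $f\in\Theta$ and $0\le s\le1/2$,
\[
 \E_0[R_k(f)^{1-s}]\le e^{-ks\,d_H^2(f,\lambda_0)}.
\]
\end{lemma}

\begin{proof}
For a Borel function $\psi\ge0$, conditioning on the number of points
gives
$\E_0\prod_{\bfx\in X_i}\psi(\bfx)=\exp\int_D(\psi-1)\lambda_0\,\dd\mu$.
With $\psi=(f/\lambda_0)^{1-s}$, this yields
\[
 \E_0[R_k(f)^{1-s}]
 =\exp\Bigl[k\int_D\{f^{1-s}\lambda_0^s-(1-s)f-s\lambda_0\}\,\dd\mu\Bigr].
\]
By the weighted arithmetic--geometric mean inequality,
$f^{1-s}\lambda_0^s\le(1-2s)f+2s\sqrt{f\lambda_0}$. The integrand is
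therefore at most $-s(\sqrt f-\sqrt{\lambda_0})^2$.
\end{proof}

The case $s=0$ shows that the denominator in \eqref{eqn: posterior} is
almost surely finite.

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Fix $\epsilon>0$, and take $\nu$, $W$ and $s$ from C2 with
$\eta=\epsilon^2/2$.

By C1, $p=\pi\{\lambda\in\calN_{s\epsilon^2/4}(\lambda_0)\}$ is
positive. Since $R_k(\lambda_0)=1$, inequality \eqref{eqn: monotone}
bounds the denominator of the posterior:
\begin{equation}\label{eqn: denominator}
 \int R_k(\lambda)\,\dd\pi\ge p\,e^{-ks\epsilon^2/4}.
\end{equation}

For the numerator, let $M_k=\sum_f\nu\{f\}R_k(f)$. Restricting this sum
to $\calN_{\epsilon^2/2}(\lambda)$ and using \eqref{eqn: monotone}
again gives $R_k(\lambda)\le e^{k\epsilon^2/2}WM_k$. Apply this to the
first factor of $R_k=R_k^sR_k^{1-s}$ to obtain
\begin{equation}\label{eqn: numerator}
 \int_{\{\lambda\in A_\epsilon\}}R_k(\lambda)\,\dd\pi
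 \le e^{ks\epsilon^2/2}M_k^sY_k,\qquad
 Y_k=\int_{\{\lambda\in A_\epsilon\}}W^sR_k(\lambda)^{1-s}\,\dd\pi.
\end{equation}
Lemma~\ref{lem: power}, Tonelli's theorem and Jensen's inequality give
\[
 \E_0[M_k^s]\le(\E_0M_k)^s\le1,\qquad
 \E_0Y_k\le e^{-ks\epsilon^2}\int W^s\,\dd\pi.
\]
A probability is at most its square root. So
\eqref{eqn: denominator}, \eqref{eqn: numerator} and the
Cauchy--Schwarz inequality yield
\[
 \E_0\,\Pi(A_\epsilon\mid X^{(k)})
 \le p^{-1/2}e^{3ks\epsilon^2/8}\,\E_0\sqrt{M_k^sY_k}
 \le\Bigl(\frac1p\int W^s\,\dd\pi\Bigr)^{1/2}e^{-ks\epsilon^2/8}.
\]
This is the exponential bound. It is summable in $k$, so
$\sum_k\Pi(A_\epsilon\mid X^{(k)})$ is almost surely finite and its
terms tend to zero. Intersecting these events over
$\epsilon=1,1/2,1/3,\ldots$ proves strong consistency, because
$A_\epsilon$ decreases as $\epsilon$ increases.
\end{proof}

\end{document}
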